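# Common $p$-Belief without the Chain Rule

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

Aumann's agreement theorem [1] says that Bayesian agents with a common prior, whose posteriors for an event are common knowledge, have equal posteriors. The proof uses only one fact about conditioning: an event with the same probability given each of several disjoint events has that probability given their union. The known approximate versions of the theorem use more, typically the chain rule $P(X\mid T)=P(X\mid S)\,P(S\mid T)$ for $X\subseteq S\subseteq T$. We ask how much agreement survives without it. Three lines of work lead to this question.

1. Cave [5] and Bacharach [2] isolated the property of unions just described, a form of the sure-thing principle. They showed that it yields exact agreement for abstract decisions under common knowledge.

2. Monderer and Samet [9] proved that Bayesian posteriors which are common $p$-belief differ by at most $2(1-p)$. Neeman [11] lowered the bound to $1-p$ and showed that this is attained. Following [12], we call the result the **MSN-Theorem**. Morris [10] and Pawlowitsch, Schrott and Toneian [13] treat other approximations to common knowledge, keeping Bayesian conditioning. There are also recent agreement theorems for conditional probability spaces [15] and ranking functions [14], each of which has its own chain rule.

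3. Pacuit and Yang [12] carried the MSN-Theorem over to the conditional plausibility measures of Friedman and Halpern [6, 7]. Their basic axioms **A1**–**A4** express additivity and a sure-thing principle. They obtain a Neeman-type bound after adding either a multiplication that obeys the chain rule or, in their main theorem, two comparison axioms **CP6** and **CP7**. They also characterize the structures in which Neeman's bound holds [12, Theorem 5.5], but give no bound for the others. (Schipper [14] reports a related characterization in a 2026 manuscript of theirs, which we have not seen.)

We prove an MSN-Theorem that assumes no multiplication and neither **CP6** nor **CP7**. Besides **A1**–**A4**, we use two conditions, regularity and acceptability. Both hold automatically when every non-empty event can be conditioned on. Our main result, Theorem 5.2, allows partially ordered plausibility values and has the main theorem of [12] as a special case. For values in $[0,1]$ with ordinary addition, it shows that posteriors $r_i,r_j$ which are common $d$-belief satisfy
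$$|r_i-r_j|\le\min\{\,2(1-d),\ 1-d/2\,\}.$$
For every $d\in(0,1]$, a model with four states attains this bound. So for $d\ge 2/3$, the original constant of Monderer and Samet is exact once the chain rule is dropped. If the comparison supplied by **CP6** and **CP7** holds outside an event of plausibility at most $z$, the exact bound is $1-d+\min\{z,1-d,d/2\}$.

We then show, under the same two conditions, that the excess over Neeman's bound is due to indivisible events. Suppose the values are totally ordered, addition is associative, and each agent's doubt splits into $k$ parts of plausibility at most $\delta$. Then the posteriors differ by at most $(k+1)\delta$, and the factor $k+1$ is optimal. For real values and $\delta=(1-d)/k$, this is $(1+1/k)(1-d)$, which runs from the bound of Monderer and Samet at $k=1$ to Neeman's as $k\to\infty$. For real-valued models with countable partitions and atomless posteriors, Neeman's bound holds with no further axiom.

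Section 2 recalls additive plausibility structures. Section 3 defines common $d$-belief and states the theorem of Pacuit and Yang. Section 4 introduces regularity and a comparison lemma. Section 5 proves the bounds, and Section 6 gives applications. The examples showing that the bounds are sharp and that regularity is needed are in Appendices A and B.

## 2 Background: Additive Plausibility Structures

The definitions in this section follow [12]. All agents share a prior, so we need only one plausibility measure. Fix a set $D$ of values, partially ordered by $\le$, with least element $\bot$ and greatest element $\top\ne\bot$.

**Definition 2.1 (Conditional Plausibility Structure).** A **conditional plausibility structure** is a tuple $\langle W,\mathcal F,\mathcal F',Pl\rangle$. Here $\mathcal F$ is a $\sigma$-algebra of **events** on $W\neq\emptyset$, the family $\mathcal F'\subseteq\mathcal F$ is closed under supersets in $\mathcal F$, and $Pl:\mathcal F\times\mathcal F'\to D$ satisfies:

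- **(CP1)** $Pl(S\mid S)=\top$.
- **(CP2)** $Pl(\emptyset\mid S)=\bot$.
- **(CP3)** $Pl(X\mid S)\le Pl(Y\mid S)$ whenever $X\subseteq Y$.
- **(CP4)** $Pl(X\mid S)=Pl(X\cap S\mid S)$.

The structure is **acceptable** if $Pl(X\mid S)\neq\bot$ implies $X\cap S\in\mathcal F'$. It is **full** if $\mathcal F'=\mathcal F\setminus\{\emptyset\}$.

Full structures are acceptable, by **CP2** and **CP4**. From now on we use **CP1**–**CP4** without comment.

**Definition 2.2 (Additive Structure).** The structure is **additive** if $D$ carries a partial binary operation $\oplus$ such that:

- **(A1)** If $u\oplus v$ is defined, then $v'\le v$ holds exactly when $u\oplus v'$ is defined and $u\oplus v'\le u\oplus v$. The same holds in the first argument.
- **(A2)** Every $u$ has a $v$ with $u\oplus v=\top$.
- **(A3)** $Pl(X\cup Y\mid S)=Pl(X\mid S)\oplus Pl(Y\mid S)$ for disjoint events $X,Y$.
- **(A4)** Let $\mathcal S\subseteq\mathcal F'$ be a non-empty family of disjoint sets whose union is an event. If $u\le Pl(X\mid S)\le v$ for all $S\in\mathcal S$, then $u\le Pl(X\mid\bigcup\mathcal S)\le v$.

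An additive structure is **real-valued** if $D=[0,1]$ with its usual order and $u\oplus v=u+v$, defined when $u+v\le1$.

All structures below are additive. We never assume that $\oplus$ is commutative, and we assume associativity of an abstract $\oplus$ only in Theorem 5.4.

By **A1**, there is at most one $v$ with $u\oplus v=s$. We denote it by $s\ominus u$. We write $\bar u=\top\ominus u$, which exists by **A2**, and $X^c=W\setminus X$.

**Lemma 2.3.** In an additive structure:

1. If $u\oplus v$ is defined, $u'\le u$ and $v'\le v$, then $u'\oplus v'$ is defined and $u'\oplus v'\le u\oplus v$.
2. If $u\oplus v\le u'\oplus v'$ and $u'\le u$, then $v\le v'$.
3. The map $u\mapsto\bar u$ reverses the order, and $\overline{Pl(X\mid S)}=Pl(X^c\mid S)$.

*Proof.* Part 1 is **A1** applied twice. For part 2, we have $u'\oplus v\le u\oplus v\le u'\oplus v'$, so **A1** gives $v\le v'$. For part 3, if $u'\le u$, apply part 2 to $u\oplus\bar u=\top=u'\oplus\overline{u'}$. The last claim follows from **A3**. ∎

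## 3 Common $d$-Belief

**Definition 3.1 (Epistemic Plausibility Model).** A **model** for a set $\mathcal A$ of agents is an additive structure together with a partition $\Pi_i\subseteq\mathcal F'$ of $W$ for each $i\in\mathcal A$. We write $\Pi_i(w)$ for the cell containing $w$, and set
$$B_i^d(X)=\{w : Pl(X\mid\Pi_i(w))\ge d\}.$$
We assume that $B_i^d(X)$ is an event whenever $X$ is.

Fix $d\in D$ with $d\ne\bot$.

**Definition 3.2 (Common $d$-Belief of Posteriors).** Let $E$ be an event and let $r_i\in D$ for each $i\in\mathcal A$. Suppose that
$$Y=\{w: Pl(E\mid\Pi_i(w))=r_i\text{ for all }i\in\mathcal A\}$$
is an event. The posteriors $(r_i)$ of $E$ are **common $d$-belief** if there is a non-empty event $Z$ with $Z\subseteq B_i^d(Z)\cap B_i^d(Y)$ for all $i$. We call $Z$ a **witness**.

In the notation of [12], this says that $CB^d(Y)\ne\emptyset$. Given a witness $Z$ and agents $i,j$, we always write
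$$A=B_i^d(Z),\qquad B=B_j^d(Z),\qquad C=A\cap B.$$
We refer to $A\setminus B$ and $B\setminus A$ as the **doubts** of $i$ and $j$. The next lemma is the standard reduction [9, 12] to these events.

**Lemma 3.3.** If the posteriors $(r_i)$ of $E$ are common $d$-belief with witness $Z$, then $A,B\in\mathcal F'$, $Z\subseteq C$, and:

1. $Pl(E\mid A)=r_i$ and $Pl(E\mid B)=r_j$.
2. For $R\in\{A,B\}$, we have $Pl(C\mid R)\ge Pl(Z\mid R)\ge d$ and $Pl(C^c\mid R)\le\bar d$.

*Proof.* The event $A$ contains $Z$ and is a union of cells of $\Pi_i$, so $A\in\mathcal F'$. Let $\pi\subseteq A$ be such a cell. Then $Pl(Z\mid\pi)\ge d\neq\bot$, so $\pi$ meets $Z$. Since $Z\subseteq B_i^d(Y)$, it follows that $Pl(Y\mid\pi)\ge d$. Hence $\pi$ meets $Y$, and $Pl(E\mid\pi)=r_i$.

Now **A4** gives $Pl(E\mid A)=r_i$ and $Pl(Z\mid A)\ge d$. The same argument applies to $B$. The last inequality follows from Lemma 2.3(3). ∎

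The main theorem of Pacuit and Yang uses two more axioms.

- **(CP6)** Let $S,T\in\mathcal F'$ and let $X,X'\subseteq S\cap T$ be events. If $\bot\ne Pl(X\mid S)\ge Pl(X\mid T)$, then $Pl(X'\mid S)\ge Pl(X'\mid T)$.
- **(CP7)** For all events $X$ and agents $i,j$, the values $Pl(X\mid B_i^d(X))$ and $Pl(X\mid B_j^d(X))$ are comparable when defined.

**Theorem 3.4 (Pacuit and Yang [12, Theorem 5.9]).** Suppose that a model satisfies **CP6** and **CP7**, and that the posteriors $(r_i)$ of $E$ are common $d$-belief. Then $r_i\ominus r_j\le\bar d$ whenever this difference exists.

We do not use this theorem. It will follow from Theorem 5.2.

## 4 Regular Plausibility Structures

We borrow the following condition, and its name, from the theory of stochastic choice, where it goes back to Block and Marschak [3].

**Definition 4.1 (Regularity).** A structure is **regular** if $Pl(X\mid T)\le Pl(X\mid S)$ for all events $X\subseteq S\subseteq T$ with $S\in\mathcal F'$.

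Regularity is implied by the hypotheses of each of the two MSN-Theorems in [12]. In full structures it is no assumption at all.

**Lemma 4.2.** An additive structure is regular in each of the following cases:

1. It is full.
2. It satisfies **CP6**.
3. There is a partial operation $\otimes$, monotone in its second argument, such that $Pl(X\mid T)=Pl(X\mid S)\otimes Pl(S\mid T)$ for all events $X\subseteq S\subseteq T$ with $S\in\mathcal F'$.

*Proof.* Let $X\subseteq S\subsetneq T$. In case 1, apply **A4** to $\{S,T\setminus S\}$, noting that $Pl(X\mid T\setminus S)=\bot$. In case 2, apply **CP6** to the inequality $\top=Pl(S\mid S)\ge Pl(S\mid T)$. In case 3,
$$Pl(X\mid T)=Pl(X\mid S)\otimes Pl(S\mid T)\le Pl(X\mid S)\otimes Pl(S\mid S)=Pl(X\mid S).\qquad∎$$

Let $R,A,B\in\mathcal F'$ and let $K$ be an event. We say that $R$ **lies below $A$ and $B$ on $K$** if $Pl(X\mid R)\le Pl(X\mid A)$ and $Pl(X\mid R)\le Pl(X\mid B)$ for every event $X\subseteq K$. Pacuit and Yang compare $A$ and $B$ directly on their intersection [12, Lemma 3.7]. The next lemma allows the comparison to go through a third event.

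**Lemma 4.3 (Comparison).** Suppose that $R$ lies below $A$ and $B$ on $K$, and that $g=Pl(E\mid A)\ominus Pl(E\mid B)$ exists. Then $g\le Pl(K^c\mid R)$.

*Proof.* We have $Pl(K\setminus E\mid R)\le Pl(K\setminus E\mid A)\le Pl(E^c\mid A)$. Taking complements and using **A3**, we get
$$Pl(E\mid B)\oplus g=Pl(E\mid A)\le Pl(E\cup K^c\mid R)=Pl(E\cap K\mid R)\oplus Pl(K^c\mid R).$$
Also $Pl(E\cap K\mid R)\le Pl(E\cap K\mid B)\le Pl(E\mid B)$. Now apply Lemma 2.3(2). ∎

## 5 MSN-Theorems without (CP6) and (CP7)

We first introduce a graded form of the comparison that **CP6** and **CP7** provide.

**Definition 5.1 ($z$-Comparability).** Let $z\in D$. Events $A,B\in\mathcal F'$ are **$z$-comparable** if there are $R\in\{A,B\}$ and an event $N\subseteq A\cap B$ such that $Pl(N\mid R)\le z$ and $R$ lies below $A$ and $B$ on $(A\cap B)\setminus N$.

Any two members of $\mathcal F'$ are $\top$-comparable, since we can take $N=A\cap B$. At the other extreme, **CP6** and **CP7** make the events $A,B$ of Lemma 3.3 $\bot$-comparable. Indeed, by **CP7** we may assume $Pl(Z\mid A)\ge Pl(Z\mid B)\ge d\ne\bot$. Then **CP6** says that $B$ lies below $A$ and $B$ on $C$. So Theorem 3.4 follows from the case $z=\bot$ of part 1 below.

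**Theorem 5.2 (Generalized MSN-Theorem).** Suppose that the posteriors $(r_i)$ of $E$ are common $d$-belief in a model, with witness $Z$, and that $g=r_i\ominus r_j$ exists.

1. If $A$ and $B$ are $z$-comparable, then $g\le\bar d\oplus z$ whenever this sum is defined. If they are $\bot$-comparable, then $g\le\bar d$.
2. If the model is regular, then $g\le\bar d\oplus\bar d$ whenever this sum is defined.
3. If the model is regular and acceptable, then $d\ominus\bar g\le\bar g$ whenever this difference exists.

In particular, the conclusions of parts 2 and 3 hold in every full model.

*Proof.* By Lemma 3.3, $g=Pl(E\mid A)\ominus Pl(E\mid B)$.

1\. Take $R$ and $N$ as in Definition 5.1. Lemma 4.3, with $K=C\setminus N$, gives
$$g\le Pl(C^c\mid R)\oplus Pl(N\mid R).$$
The two summands are at most $\bar d$ and $z$, so Lemma 2.3(1) gives the first claim. If $z=\bot$, the second summand equals $Pl(\emptyset\mid R)$. By **A3**, the sum is then $Pl(C^c\mid R)\le\bar d$.

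2\. Let $U=A\cup B$. By regularity, $U$ lies below $A$ and $B$ on $C$. Hence
$$g\le Pl(C^c\mid U)=Pl(A\setminus B\mid U)\oplus Pl(B\setminus A\mid U).\tag{1}$$
Regularity also gives $Pl(A\setminus B\mid U)\le Pl(A\setminus B\mid A)\le\bar d$, and likewise $Pl(B\setminus A\mid U)\le\bar d$. Apply Lemma 2.3(1).

3\. We first show that
$$Pl(C\mid U)\le\bar g,\qquad Pl(E^c\mid A)\le\bar g,\qquad Pl(E\mid B)\le\bar g.\tag{2}$$
By Lemma 2.3(3), it suffices to show that $g$ is at most each of $Pl(C^c\mid U)$, $Pl(E\mid A)$ and $Pl(E^c\mid B)$. The first of these is (1). The other two follow by applying Lemma 2.3(2) to
$$r_j\oplus g=\bot\oplus Pl(E\mid A)\qquad\text{and}\qquad r_j\oplus g\le\top=r_j\oplus Pl(E^c\mid B).$$

Let $v=d\ominus\bar g$. We must show that $v\le\bar g$, so we may assume $v\ne\bot$. We have
$$\bar g\oplus v=d\le Pl(C\mid A)=Pl(C\setminus E\mid A)\oplus Pl(C\cap E\mid A),$$
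and $Pl(C\setminus E\mid A)\le\bar g$ by (2). Lemma 2.3(2) gives $v\le Pl(C\cap E\mid A)$. The same argument, with $B$ in place of $A$ and with $C\cap E$ and $C\setminus E$ exchanged, gives $v\le Pl(C\setminus E\mid B)$.

Now split $U$ into the disjoint events
$$S=(A\setminus B)\cup(C\cap E)\subseteq A,\qquad T=(B\setminus A)\cup(C\setminus E)\subseteq B.$$
Both $Pl(S\mid A)$ and $Pl(T\mid B)$ are at least $v\neq\bot$, so $S,T\in\mathcal F'$ by acceptability. By regularity,
$$Pl(C\mid S)=Pl(C\cap E\mid S)\ge Pl(C\cap E\mid A)\ge v,$$
$$Pl(C\mid T)=Pl(C\setminus E\mid T)\ge Pl(C\setminus E\mid B)\ge v.$$
Thus **A4** gives $Pl(C\mid U)\ge v$, and (2) gives $v\le\bar g$. ∎

For real values, the three parts together determine the worst case exactly.

**Theorem 5.3 (Exact Bound).** Let $d\in(0,1]$ and $z\in[0,1]$. Suppose that the posteriors $(r_i)$ of $E$ are common $d$-belief in a real-valued, regular, acceptable model, and that $A$ and $B$ are $z$-comparable. Then
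$$|r_i-r_j|\le 1-d+\min\{z,\ 1-d,\ d/2\}.$$
In particular, with no comparability assumption, $|r_i-r_j|\le\min\{2(1-d),\,1-d/2\}$.

For every such $d$ and $z$, the displayed bound is attained in a full real-valued model with two agents and four states in which any two non-empty events are $z$-comparable.

*Proof.* Assume $g=r_i-r_j\ge0$. Parts 1 and 2 of Theorem 5.2 give $g\le1-d+z$ and $g\le2(1-d)$. If either right-hand side exceeds $1$, that inequality is trivial.

If $d\ge1-g$, part 3 gives $d\le2(1-g)$. If $d<1-g$, this inequality is immediate. Hence $g\le1-d/2$.

The second bound is the case $z=1$. Example A.1 attains equality. ∎

In Example A.1, each agent's doubt is a single state. The next theorem shows that the bound improves when the doubts can be divided.

We call $\oplus$ **associative** if, whenever one of $u\oplus(v\oplus s)$ and $(u\oplus v)\oplus s$ is defined, so is the other and they are equal. We write $n\delta$ for the sum of $n$ copies of $\delta$. Parts of a partition may be empty in what follows.

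**Theorem 5.4 (MSN-Theorem with Divisible Doubts).** Let $D$ be totally ordered and let $\oplus$ be associative. Suppose that the posteriors $(r_i)$ of $E$ are common $d$-belief in a regular, acceptable model, and that $g=r_i\ominus r_j$ exists. Suppose also that $A\setminus B$ is partitioned into events $S_1,\dots,S_k$ and $B\setminus A$ into events $T_1,\dots,T_k$, where $k\ge1$ and
$$Pl(S_n\mid A)\le\delta\quad\text{and}\quad Pl(T_n\mid B)\le\delta\qquad\text{for all }n.$$
Then $g\le(k+1)\delta$ whenever this sum is defined. For each $k$, the factor $k+1$ cannot be lowered, even in finite full real-valued models.

*Proof.* Write $S=A\setminus B$, $T=B\setminus A$ and $F=E\cap C$. By acceptability, $C\in\mathcal F'$. Let $t=Pl(F\mid C)$.

We claim that there are $m\in\{0,\dots,k-1\}$, a union $G$ of $m$ of the $S_n$, and a union $H$ of $m+1$ of the $T_n$, such that
$$Pl(F\cup G\mid A)\le t\le Pl(F\cup H\mid B).\tag{3}$$

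Regularity gives $Pl(F\mid A)\le t$. It also gives $Pl(C\setminus E\mid B)\le Pl(C\setminus E\mid C)$, so $t\le Pl(F\cup T\mid B)$ by taking complements. If $Pl(S\mid A)=\bot$, the left side of (3) does not depend on $G$, and we take $m=k-1$. If $Pl(T\mid B)=\bot$, the right side does not depend on $H$, and we take $m=0$.

Otherwise $S,T\in\mathcal F'$ by acceptability. Renumber the parts so that $Pl(S_n\mid S)$ is non-decreasing in $n$ and $Pl(T_n\mid T)$ is non-increasing in $n$. Put $G_l=S_1\cup\dots\cup S_l$ and $H_l=T_1\cup\dots\cup T_l$, with $G_0=\emptyset$. Then
$$Pl(G_l\mid S)\le Pl(H_l\mid T)\qquad(1\le l\le k).\tag{4}$$
To see this, compare the $l$-th terms.

- If $Pl(S_l\mid S)\le Pl(T_l\mid T)$, then $Pl(S_n\mid S)\le Pl(T_n\mid T)$ for all $n\le l$. Adding these inequalities gives (4).
- If not, then $Pl(S_n\mid S)\ge Pl(T_n\mid T)$ for all $n>l$. Adding these gives $Pl(G_l^c\mid S)\ge Pl(H_l^c\mid T)$, and taking complements gives (4).

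Let $m$ be the largest index in $\{0,\dots,k-1\}$ with $Pl(G_m\mid S)\le t$. Then $t\le Pl(H_{m+1}\mid T)$. This follows from maximality and (4) if $m<k-1$, and from $H_k=T$ if $m=k-1$. Take $G=G_m$ and $H=H_{m+1}$. The two inequalities in (3) are **A4** for the families $\{C,S\}$ and $\{C,T\}$. This proves the claim.

Let $e_1=Pl(S\setminus G\mid A)$ and $e_2=Pl(H\mid B)$. Then $e_1\le(k-m)\delta$ and $e_2\le(m+1)\delta$. By associativity and Lemma 2.3(1), the sum $e=e_2\oplus e_1$ is defined and $e\le(k+1)\delta$.

It remains to show that $g\le e$. Since the order is total, we may assume $e\le g$. Then $r_j\oplus e$ is defined, and it equals $(r_j\oplus e_2)\oplus e_1$. By (3),
$$Pl(F\cup G\mid A)\le Pl(F\mid B)\oplus e_2\le r_j\oplus e_2.$$
Therefore
$$r_j\oplus g=r_i\le Pl(F\cup S\mid A)=Pl(F\cup G\mid A)\oplus e_1\le r_j\oplus e,$$
and $g\le e$ by **A1**. The optimality of $k+1$ is shown in Example A.2. ∎

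For real values, there is also a bound that depends on the size of the parts but not on their number. It rests on an approximate chain rule.

The idea that averaging conditions can force a ratio form is not new. Bolker [4] proves such a result on atomless algebras, using an additional impartiality condition. Hamze Bajgiran and Owhadi [8] study vector-valued averaging, in which one weight serves for all coordinates. Axiom **A4** lets the weight depend on the event, and we need an estimate that applies to finite spaces.

**Lemma 5.5 (Approximate Chain Rule).** In a real-valued, regular, acceptable structure, let $C\subseteq A$ belong to $\mathcal F'$. Suppose that $A\setminus C$ has a finite partition into events, each of plausibility at most $\delta$ given $A$. Then, for every event $F\subseteq C$,
$$Pl(F\mid A)\ge Pl(C\mid A)\,\big(Pl(F\mid C)-\delta\big).$$

*Proof.* Write $Q=Pl(\cdot\mid A)$, $S=A\setminus C$ and $\lambda=Q(C)$. The case $\lambda=0$ is trivial. If $\lambda=1$, regularity gives $Q(F)=1-Q(C\setminus F)\ge Pl(F\mid C)$. So let $0<\lambda<1$. Then $S\in\mathcal F'$ by acceptability.

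The numbers $Pl(S_n\mid S)-Q(S_n)/(1-\lambda)$, taken over the parts $S_n$ of $S$, sum to zero. List first the parts for which this number is non-negative. Then all partial sums are non-negative, so the union $G$ of any initial segment of the list satisfies
$$Q(G)\le(1-\lambda)\,Pl(G\mid S).$$

Let $f=Q(F)/\lambda$, and suppose for a contradiction that $f+\delta<Pl(F\mid C)$. In particular $f<1$. Let $G$ be the union of the shortest initial segment with $Q(G)>(1-\lambda)f$. Then $Q(G)\le(1-\lambda)f+\delta$, and so
$$Q(F\cup G)=\lambda f+Q(G)\le f+\delta<Pl(F\cup G\mid C).$$
We also have
$$Q(F\cup G)<\frac{\lambda\,Q(G)}{1-\lambda}+Q(G)=\frac{Q(G)}{1-\lambda}\le Pl(F\cup G\mid S).$$
These two inequalities contradict **A4** for the family $\{C,S\}$. ∎

**Theorem 5.6 (MSN-Theorem with Small Parts).** Suppose that the posteriors $(r_i)$ of $E$ are common $d$-belief in a real-valued, regular, acceptable model. Suppose that $A\setminus B$ and $B\setminus A$ have finite partitions into events of plausibility at most $\delta$, given $A$ and given $B$ respectively. Then
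$$|r_i-r_j|\le1-d+2d\delta.$$

*Proof.* We follow Neeman's argument [11], with Lemma 5.5 in place of the chain rule. By acceptability, $C\in\mathcal F'$. Let $t=Pl(E\mid C)$. Lemmas 3.3 and 5.5 give
$$1-r_i\ge Pl(C\setminus E\mid A)\ge d(1-t-\delta),\qquad r_j\ge Pl(C\cap E\mid B)\ge d(t-\delta).$$
In each chain, the last step is trivial when its right side is negative. Adding the two chains gives $r_i-r_j\le1-d+2d\delta$. Now exchange $i$ and $j$. ∎

**Corollary 5.7.** Consider a real-valued, regular, acceptable model whose partitions are countable. Let $\delta>0$, and suppose that every cell $\pi$ of every agent has a finite partition into events of plausibility at most $\delta$ given $\pi$. Then posteriors that are common $d$-belief differ by at most $1-d+2d\delta$. If this hypothesis holds for every $\delta>0$, that is, if the posteriors are **atomless**, then they differ by at most $1-d$.

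*Proof.* Within each cell, repeatedly merge two parts whose union still has plausibility at most $\delta$. When this is no longer possible, at most one part has plausibility at most $\delta/2$. So, after adding empty parts, each cell has exactly $\lfloor2/\delta\rfloor+1$ parts.

Let $H_n$ be the union of the $n$-th parts of the cells of $\Pi_i$ contained in $A$. This is a countable union of events, and **A4** gives $Pl(H_n\mid A)\le\delta$. The events $H_n\setminus B$ partition $A\setminus B$. Treat $B\setminus A$ in the same way and apply Theorem 5.6. ∎

## 6 Conclusion and Applications

In regular, acceptable models, additivity and the sure-thing principle already force approximate agreement. For real values, dropping **CP6** and **CP7** raises the worst-case disagreement by exactly $\min\{1-d,d/2\}$. This increase is largest at $d=2/3$, where it equals $1/3$.

The results also apply beyond real values. Suppose first that $D$ is the unit interval of an ordered field, as for beliefs with infinitesimal values. Then the proof of the upper bound in Theorem 5.3 goes through unchanged, and Theorem 5.4 applies.

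Suppose instead that $D=[0,1]^I$, with order and addition defined coordinatewise. Here **CP7** can fail even when each coordinate is Bayesian [12, Appendix B]. Each coordinate of a regular, acceptable structure is itself a real-valued, regular, acceptable structure. To check **A4**, use the bounds $0$ and $1$ in the other coordinates. The proofs of the upper bounds in Theorems 5.2, 5.3 and 5.6 use only the values of $E$ given $A$ and $B$, and the inequalities $Pl(C\mid A)\ge d$ and $Pl(C\mid B)\ge d$. So the bounds of Theorems 5.3 and 5.6 hold in each coordinate, under their respective hypotheses on $A$ and $B$.

We have not determined the best coefficient of $\delta$ in Theorem 5.6. That theorem and Example A.2 show that the best constant independent of $d$ lies between $1$ and $2$.

## A Sharpness of the Bounds

In both examples, $W$ is finite, $\mathcal F=\wp(W)$, and each non-empty $S$ carries a probability measure $Pl(\cdot\mid S)$ concentrated on $S$. So only **A4** needs checking. By induction, it suffices to show that $Pl(X\mid S\cup T)$ lies between $Pl(X\mid S)$ and $Pl(X\mid T)$ for disjoint non-empty $S,T$. This condition is unchanged when $X$ is replaced by $X^c$.

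We first complete the proof of Theorem 5.3.

**Example A.1.** Let $\kappa=\min\{z,1-d,d/2\}$ and $h=(1-d+\kappa)/2$. Since $\kappa\le1-d$ and $2\kappa\le d$, we have
$$\kappa\le h\le\min\{1/2,\,1-d\},\qquad 1-d\le2h\le1-\kappa.\tag{5}$$
Let $W=\{a,b,x,y\}$, and write $ab$ for $\{a,b\}$, and so on. Conditioning on a singleton gives a point mass. The remaining conditional probabilities are as follows.

| given | $a$ | $b$ | $x$ | $y$ |
|---|---|---|---|---|
| $ab$ | $1/2$ | $1/2$ | | |
| $ax$ | $1-\kappa$ | | $\kappa$ | |
| $ay$ | $1-d$ | | | $d$ |
| $bx$ | | $1$ | $0$ | |
| $by$ | | $1-d$ | | $d$ |
| $xy$ | | | $\kappa$ | $1-\kappa$ |
| $abx$ | $1/2$ | $1/2$ | $0$ | |
| $aby$ | $h$ | $h$ | | $d-\kappa$ |
| $axy$ | $1-d$ | | $\kappa$ | $d-\kappa$ |
| $bxy$ | | $1-d$ | $0$ | $d$ |
| $W$ | $h$ | $h$ | $0$ | $d-\kappa$ |

By (5), the probability of a state never increases when a set containing it is enlarged. So the structure is regular. This gives **A4** whenever $X$ misses $S$ or $T$, and, by taking complements, whenever $X$ contains $S$ or $T$.

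In the remaining cases, $S$ and $T$ have two states each and $X$ contains one state of each. We may assume $a\in S\cap X$. This leaves six cases, and in each of them the middle value lies between the outer two by (5).

| $S,\ T$ | $X$ | value given $S$ | value given $W$ | value given $T$ |
|---|---|---|---|---|
| $ab,\ xy$ | $ax$ | $1/2$ | $h$ | $\kappa$ |
| $ab,\ xy$ | $ay$ | $1/2$ | $1-h$ | $1-\kappa$ |
| $ax,\ by$ | $ab$ | $1-\kappa$ | $2h$ | $1-d$ |
| $ax,\ by$ | $ay$ | $1-\kappa$ | $1-h$ | $d$ |
| $ay,\ bx$ | $ab$ | $1-d$ | $2h$ | $1$ |
| $ay,\ bx$ | $ax$ | $1-d$ | $h$ | $0$ |

Next, any two non-empty events are $\kappa$-comparable, and hence $z$-comparable. We can take $N=\emptyset$ if they are nested or share at most one state. We can also do so if one of them is $aby$, since $Pl(\cdot\mid aby)=Pl(\cdot\mid W)$. Otherwise they are distinct triples containing $x$. Then $N=\{x\}$ has probability at most $\kappa$ given either triple, and removing it leaves a single shared state.

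Finally, let $\Pi_1=\{axy,\,b\}$, $\Pi_2=\{bxy,\,a\}$ and $E=ax$. On $Z=xy$, the posteriors of $E$ are $r_1=1-d+\kappa$ and $r_2=0$, and both agents give $Z$ probability $d$. Thus $Z$ is a witness, and $r_1-r_2=1-d+\kappa$.

We now complete the proof of Theorem 5.4. Like [12, Example B.2], the construction moves a little mass between two states of a Bayesian structure.

**Example A.2.** Fix $k\ge1$, let $L=2k+1$, and let $n>L^2$. Let $W$ be the disjoint union of $\{x,y\}$ and two sets $S_0,T_0$ with $k$ states each. Let $\mu$ give weight $n$ to $y$ and weight $1$ to each of the other $L$ states. Put
$$\theta=\frac{1-L^2/n}{n+L}.$$
Call a set $V$ **marked** if it contains $x$ and $y$ and meets $T_0$. For unmarked $V$, let $Pl(\cdot\mid V)=\mu(\cdot\mid V)$. For marked $V$, obtain $Pl(\cdot\mid V)$ from $\mu(\cdot\mid V)$ by moving mass $\theta$ from $x$ to $y$. This is possible because $\mu(\{x\}\mid V)\ge1/(n+L)>\theta$.

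To check **A4**, let $V=S\cup T$ with $S,T$ disjoint and non-empty. If $V$ is unmarked, or if $X$ contains both or neither of $x$ and $y$, then all three values are those of $\mu$. So assume that $V$ is marked, $x\in X$, $y\notin X$ and $y\in S$.

Let $p_S,p,p_T$ be the $\mu$-probabilities of $X$ given $S,V,T$. Then $p$ is a weighted average of $p_S$ and $p_T$, and
$$Pl(X\mid S)\in\{p_S-\theta,\ p_S\},\qquad Pl(X\mid V)=p-\theta,\qquad Pl(X\mid T)=p_T.$$
If $X\cap T=\emptyset$, then $p_T=0\le p-\theta\le p_S-\theta$, as required. Otherwise, since $p_S\le L/n$ and $\mu(T)\le L$,
$$p-p_S=\frac{\mu(X\cap T)-p_S\,\mu(T)}{\mu(V)}\ge\theta.$$
Hence $p_S\le p-\theta\le p\le p_T$, and **A4** holds.

Let $Z=\{x,y\}$, $\Pi_1=\{Z\cup S_0,\,T_0\}$, $\Pi_2=\{Z\cup T_0,\,S_0\}$ and $E=\{x\}\cup S_0$. Put $\delta=1/(n+k+1)$ and $d=1-k\delta$. Then $Z$ is a witness for the posteriors $r_1=(k+1)\delta$ and $r_2=\delta-\theta$. The doubts are $S_0$ and $T_0$. Each consists of $k$ states of plausibility $\delta$, given $A$ and given $B$ respectively. We have
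$$r_1-r_2=k\delta+\theta=1-d+\theta,$$
and $\theta/\delta\to1$ as $n\to\infty$. So the factor $k+1$ in Theorem 5.4 cannot be lowered, and the coefficient $2d$ in Theorem 5.6 cannot be replaced by a constant less than $1$.

## B Independence of Regularity

In structures that are not full, regularity does not follow from **A1**–**A4** and acceptability. It also cannot be omitted from parts 2 and 3 of Theorem 5.2.

**Example B.1.** Let $W=\{a,b,c,x,y\}$ and $\mathcal F=\wp(W)$. Let $\mathcal F'$ consist of the sets that meet $\{c,x,y\}$. For $S\in\mathcal F'$, let $Pl(\cdot\mid S)$ be a point mass. It is located at $x$ if $S=\{a,x,y\}$. Otherwise it is located at the first of $c,y,x$ that belongs to $S$. This structure is acceptable.

To check **A4**, suppose that $V$ is partitioned into at least two members of $\mathcal F'$. If $c\in V$, then $V$ and the part containing $c$ both carry the point mass at $c$. If $c\notin V$, there are exactly two parts, and they carry the point masses at $x$ and $y$. In either case, $Pl(\cdot\mid V)$ equals the measure on one of the parts, so **A4** holds.

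Let $\Pi_1=\{\{a,x,y\},\{b,c\}\}$, $\Pi_2=\{\{b,x,y\},\{a,c\}\}$ and $E=\{x\}$. Then $\{x,y\}$ witnesses common $1$-belief of the posteriors $r_1=1$ and $r_2=0$. Thus $d=g=1$, and the conclusions of parts 2 and 3 both fail.
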